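# Polyhedral cones and full convergence of the subgradient method for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bello Cruz extended the projected subgradient method to finite-dimensional convex vector optimization. His main theorem states that all cluster points are weakly efficient, provided that the objective values of the iterates are eventually bounded below by the value of some feasible point. Under a weaker form of this hypothesis, we prove that the whole sequence converges to a weakly efficient point whenever the ordering cone is polyhedral. This covers multiobjective optimization and requires no change to the algorithm.

No other closed, convex, pointed cone with nonempty interior has this property. For each nonpolyhedral cone of this kind, and each admissible stepsize sequence whose consecutive ratios are bounded above and away from zero, we construct an unconstrained problem with an ideal minimizer and a choice of subgradients for which the cluster points fill a circle.

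**Keywords:** Vector optimization, projected subgradient method, full convergence, polyhedral cones, quasi-Fejér convergence.

**Mathematics Subject Classification (2020):** 90C29, 90C25, 65K05.

## 1 Introduction

We begin with notation. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B[x;r]$ for a closed ball, and $P_S$ for the projection onto a closed convex set $S$. Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $K\subset\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior. The relations $w\preceq w'$ and $w\prec w'$ mean that $w'-w$ lies in $K$ and in $\operatorname{int}K$, respectively.

Let $f:\mathbb R^n\to\mathbb R^m$ be $K$-convex, that is, $f(tx+(1-t)x')\preceq tf(x)+(1-t)f(x')$ for all $x,x'$ and all $t\in[0,1]$. We study the problem
$$\min{}_K\ f(x)\quad\text{s.t.}\quad x\in C. \tag{1}$$
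A point $x^*\in C$ is *weakly efficient* if no $x\in C$ satisfies $f(x)\prec f(x^*)$, and $S^*$ denotes the set of these points. It is *efficient* if $x\in C$ and $f(x)\preceq f(x^*)$ imply $f(x)=f(x^*)$. It is an *ideal minimizer* if $f(x^*)\preceq f(x)$ for all $x\in C$.

Let $K^*=\{y:\langle y,w\rangle\ge0\ \ \forall w\in K\}$. We fix a compact set $G\subset K^*\setminus\{0\}$ whose convex hull $Y$ generates $K^*$. The subgradients of $f$ at $x$ are the elements of
$$\partial f(x)=\{U\in\mathbb R^{m\times n}: f(x')\succeq f(x)+U(x'-x)\ \ \forall x'\in\mathbb R^n\}.$$

Bello Cruz [2] introduced a subgradient method for (1), recalled below as Algorithm A. He assumes that its iterates $x^k$ satisfy
$$T:=\{x\in C: f(x)\preceq f(x^k)\text{ for all large }k\}\neq\emptyset .$$
His main result [2, Theorem 2 and Corollary 1] states that $\{x^k\}$ is bounded and that its cluster points lie in $S^*$. Convergence of the whole sequence is obtained there when $S^*$ is a singleton, which is exceptional for conflicting objectives.

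Under assumptions of a similar kind, full convergence is known for monotone methods. Examples are the projected gradient method for smooth problems [8, 9] and the proximal method [4], both for general cones. Convergence is also known for the continuous-time multiobjective steepest descent flow, which uses entire subdifferentials [1]. For a monotone method every cluster point belongs to $T$, and a Fejér argument then gives convergence. Algorithm A is not monotone, so this reasoning is unavailable. Full convergence results for other subgradient-type schemes, with $K=\mathbb R^m_+$ and under their own hypotheses, appear in [5, 6, 13]. We know of no earlier determination of the cones for which Algorithm A converges.

We give such a determination. We work with a set $\widehat T\supset T$, defined in (7), which permits summable violations of the lower bound. Our results are the following.

1. For every $K$, if $\widehat T\ne\emptyset$, then $\{x^k\}$ is bounded and its cluster points are weakly efficient (Theorem 1).
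2. If $K$ is polyhedral and $\widehat T\ne\emptyset$, then the whole sequence converges to a weakly efficient point (Theorem 2).
3. If $K$ is not polyhedral, then convergence fails for a suitable problem, starting point and choice of subgradients, even though $T\neq\emptyset$. This holds for every $G$ and all admissible stepsizes whose consecutive ratios are bounded above and away from zero (Theorem 3).

Our proofs do not rely on the convergence theorems of [2]. The proof of [2, Theorem 2] bounds a series from below by a subseries, although its terms are known to be eventually nonnegative only for comparison points in $T$. Theorem 1 therefore also supplies a complete proof of that statement.

Three ideas come from elsewhere. Passing to limits of interpolated iterates is standard in stochastic approximation [3]. Localizing a Fejér inequality near a cluster point is familiar from the study of finitely many paracontractions [7]. The planar spiral in Section 5 is the classical example of divergent projections onto infinitely many lines; see, e.g., [10].

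Section 2 recalls the method, and Section 3 collects auxiliary facts. Section 4 proves the convergence theorems, and Section 5 treats nonpolyhedral cones.

## 2 The subgradient method for vector optimization

A stepsize sequence is *admissible* if
$$\beta_k>0,\qquad \sum_{k=0}^\infty\beta_k=\infty,\qquad\sum_{k=0}^\infty\beta_k^2<\infty. \tag{2}$$
We always assume (2). The method of [2] is as follows.

**Algorithm A**

**Initialization step.** Choose $x^0\in C$.

**Iterative step.** Choose any $U^k\in\partial f(x^k)$ and put $\eta_k:=\max_{y\in G}\|(U^k)^Ty\|$. Stop if $\eta_k=0$. Otherwise put $\alpha_k:=\beta_k/\eta_k$ and
$$v^k:=\operatorname*{argmin}_{v\in C-x^k}\Big\{\tfrac12\|v\|^2+\alpha_k\max_{y\in G}\langle y,U^kv\rangle\Big\}. \tag{3}$$
Stop if $v^k=0$. Otherwise set $x^{k+1}:=x^k+v^k$.

## 3 Preliminaries

The set $Y$ is compact. It does not contain $0$, because its elements have positive inner product with any point of $\operatorname{int}K$. Define
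$$\Gamma:=\max_{y\in Y}\|y\|,\qquad \omega(w):=\min_{y\in Y}\langle y,w\rangle,\qquad Y(w):=\{y\in Y:\langle y,w\rangle=\omega(w)\}.$$
The function $\omega$ is concave and positively homogeneous, and $Y(w)$ is its superdifferential at $w$. We have $K=\{\omega\ge0\}$, $\operatorname{int}K=\{\omega>0\}$, and $Y(tw)=Y(w)$ for $t>0$. Since $K$ is pointed, $K^*$ has nonempty interior and $G$ spans $\mathbb R^m$.

**Lemma 1.** *The sets $\partial f(x)$ are nonempty. On bounded sets, $f$ is Lipschitz and $\partial f$ is bounded.*

*Proof.* The first assertion is contained in [11, Theorem 4.12]. For $y\in G$ and $U\in\partial f(x)$, the function $\langle y,f\rangle$ is finite and convex, and $U^Ty$ is a subgradient of it at $x$. Apply the scalar results [12, Theorems 10.4 and 24.7] with $y$ ranging over a basis contained in $G$. □

**Lemma 2.** *A vector $v$ solves (3) if and only if there is $y\in Y(-U^kv)$ such that $x^k+v=P_C\big(x^k-\alpha_k(U^k)^Ty\big)$.*

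*Proof.* The objective in (3) has subdifferential $v+\alpha_k(U^k)^TY(-U^kv)$ at $v$. Hence a feasible $v$ is optimal exactly when some $y\in Y(-U^kv)$ satisfies
$$\langle v+\alpha_k(U^k)^Ty,\ x-x^k-v\rangle\ge0\qquad\forall x\in C.$$
This is the variational characterization of the stated projection. □

If the algorithm stops at $x^k$, then either $U^k=0$ or Lemma 2 holds with $v=0$. In both cases $x^k$ minimizes $\langle y,f\rangle$ on $C$ for some $y\in Y$, so $x^k\in S^*$. From now on we consider infinite sequences only.

We will need a local version of quasi-Fejér convergence.

**Lemma 3.** *Let $x^*$ be a cluster point of a sequence $\{x^k\}$. Suppose that there are $r>0$ and a summable sequence $\delta_k\ge0$ such that*
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\delta_k\quad\text{whenever }x^k\in B[x^*;r].$$
*Then $x^k\to x^*$.*

*Proof.* Given $\varepsilon\in(0,r)$, choose $l$ with $\|x^l-x^*\|^2+\sum_{i\ge l}\delta_i\le\varepsilon^2$. By induction,
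$$\|x^k-x^*\|^2\le\|x^l-x^*\|^2+\sum_{l\le i<k}\delta_i\le\varepsilon^2\qquad\text{for all }k\ge l.\qquad\square$$

## 4 Convergence analysis

By Lemma 2, the iterates satisfy
$$x^{k+1}=P_C\big(x^k-\alpha_k(U^k)^Ty^k\big),\qquad y^k\in Y. \tag{4}$$
The propositions and theorems of this section use no other information about the weights $y^k$. They therefore hold for any rule that selects weights in $Y$.

The first estimate is a version of [2, Proposition 4] that retains the weights.

**Proposition 1.** *For all $k$ and all $x\in C$,*
$$\|x^{k+1}-x^k\|\le\beta_k, \tag{5}$$
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+\beta_k^2+2\alpha_k\langle y^k,f(x)-f(x^k)\rangle. \tag{6}$$

*Proof.* We have $\alpha_k\|(U^k)^Ty^k\|\le\alpha_k\eta_k=\beta_k$. Nonexpansiveness of $P_C$ gives (5) and
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+\beta_k^2+2\alpha_k\langle y^k,U^k(x-x^k)\rangle.$$
Now use $U^k(x-x^k)\preceq f(x)-f(x^k)$. □

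Define
$$\widehat T:=\Big\{x\in C:\ \sum_{k=0}^\infty\alpha_k\operatorname{dist}\big(f(x^k)-f(x),K\big)<\infty\Big\}. \tag{7}$$
For $x\in T$ only finitely many terms of the series are nonzero, so $T\subset\widehat T$.

Assume that $\widehat T\neq\emptyset$, fix $\bar x\in\widehat T$, and put
$$h(x):=f(x)-f(\bar x),\qquad h^k:=P_K(h(x^k)),\qquad \rho_k:=\|h(x^k)-h^k\|.$$
Thus $\sum_k\alpha_k\rho_k<\infty$. The next proposition shows that the term involving the current value in (6) can be doubled at a summable cost. Both convergence theorems rest on this fact.

**Proposition 2.** *The sequence $\{\|x^k-\bar x\|\}$ converges. Moreover, there is a summable sequence $\delta_k\ge0$ such that, for all $k$ and all $x\in C$,*
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+\delta_k+2\alpha_k\langle y^k,h(x)-2h^k\rangle. \tag{8}$$

*Proof.* Put $\ell_k:=\alpha_k\langle y^k,h^k\rangle\ge0$ and $c_k:=\beta_k^2+2\Gamma\alpha_k\rho_k$. The sequence $\{c_k\}$ is summable, and (6) gives
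$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+c_k+2\alpha_k\langle y^k,h(x)\rangle-2\ell_k. \tag{9}$$
Take $x=\bar x$. The nonnegative quantity $\|x^k-\bar x\|^2+\sum_{i\ge k}c_i$ then decreases by at least $2\ell_k$ at step $k$. Hence it converges, and $\sum_k\ell_k<\infty$. Inequality (8) is (9) with $\delta_k:=c_k+2\ell_k$. □

In particular $\{x^k\}$ is bounded, and $\bar\eta:=\sup_k\eta_k$ is finite by Lemma 1.

**Proposition 3.** *Every cluster point $x^*$ of $\{x^k\}$ satisfies $h(x^*)\in K$.*

*Proof.* Otherwise there are $r,c>0$ such that $\operatorname{dist}(h(x),K)\ge c$ on $B[x^*;2r]$. Let $I:=\{k:x^k\in B[x^*;2r]\}$. Then
$$\sum_{k\in I}\beta_k\le\frac{\bar\eta}{c}\sum_k\alpha_k\rho_k<\infty .$$
Choose $l$ with $\|x^l-x^*\|\le r$ and $\sum_{k\in I,\,k\ge l}\beta_k\le r$. By (5) and induction, every $k\ge l$ belongs to $I$. This contradicts $\sum_k\beta_k=\infty$. □

**Theorem 1.** *If $\widehat T\ne\emptyset$, then the sequence generated by Algorithm A is bounded, and all its cluster points belong to $S^*$.*

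*Proof.* Boundedness follows from Proposition 2. Suppose that $x^{k_i}\to x^*$ and that $f(\hat x)\prec f(x^*)$ for some $\hat x\in C$. Choose $r,c>0$ such that $\omega(f(x)-f(\hat x))\ge c$ on $B[x^*;r]$. Whenever $x^k$ lies in this ball,
$$c\le\langle y^k,f(x^k)-f(\hat x)\rangle\le\eta_k\|x^k-\hat x\|. \tag{10}$$
For these indices, $\alpha_k\le c'\beta_k$ with $c':=(r+\|x^*-\hat x\|)/c$.

We first construct a limit curve. Let $t_k:=\sum_{l<k}\alpha_l$, which tends to infinity because $\alpha_l\ge\beta_l/\bar\eta$. Let $X:[0,\infty)\to C$ be the piecewise affine curve with $X(t_k)=x^k$. By (5), it is $\bar\eta$-Lipschitz. Put $\tau:=r/(2\bar\eta)$. By the Arzelà–Ascoli theorem, we may assume that $X(t_{k_i}+\cdot)$ converges uniformly on $[0,\tau]$ to a Lipschitz curve $\gamma:[0,\tau]\to C$.

For large $i$, every iterate with $t_k-t_{k_i}\in[0,\tau]$ lies in $B[x^*;r]$. The largest $\alpha_k$ among these indices therefore tends to zero as $i\to\infty$. Consequently each $\gamma(t)$ is a cluster point of $\{x^k\}$. By Proposition 3, the Lipschitz curve $\pi:=h\circ\gamma$ takes its values in $K$. It follows that
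$$\max\big\{\|h^k-\pi(t_k-t_{k_i})\|:\ t_k-t_{k_i}\in[0,\tau]\big\}\to0\qquad(i\to\infty). \tag{11}$$

Sum (6) with $x=\hat x$ over the same indices, use (10), and let $i\to\infty$. We obtain
$$\|\gamma(\tau)-\hat x\|^2\le\|\gamma(0)-\hat x\|^2-2c\tau ,$$
so $\gamma$ is not constant. Since $\gamma$ and $\pi$ are Lipschitz, there is $s\in(0,\tau)$ at which both are differentiable and $\gamma'(s)\ne0$.

For $0<\varepsilon<(\tau-s)/2$, put
$$E(\varepsilon):=\max_{0\le t\le\varepsilon}\|\pi(s)-2\pi(s+t)+\pi(s+2t)\|.$$
Differentiability at $s$ gives $E(\varepsilon)=o(\varepsilon)$. Because $\pi(s+2t)\in K$,
$$\langle y,\pi(s)-2\pi(s+t)\rangle\le\Gamma E(\varepsilon)\qquad\text{for }y\in Y,\ 0\le t\le\varepsilon. \tag{12}$$
Now sum (8), with $x=\gamma(s)$, over the indices satisfying $t_k-t_{k_i}\in[s,s+\varepsilon]$. Letting $i\to\infty$ and using (11) and (12), we get
$$\|\gamma(s+\varepsilon)-\gamma(s)\|^2\le2\Gamma\varepsilon E(\varepsilon)=o(\varepsilon^2).$$
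This contradicts $\gamma'(s)\neq0$. □

We can now prove convergence of the whole sequence.

**Theorem 2.** *Suppose that $\widehat T\ne\emptyset$, as is the case when $T\neq\emptyset$. If $K$ is polyhedral, then the sequence generated by Algorithm A converges to a point of $S^*$.*

*For an arbitrary $K$, the same conclusion holds if $\widehat T\ne\emptyset$ and one of the following conditions is satisfied:*

*(a) all weights $y^k$ lie in the cone generated by finitely many vectors $g_1,\dots,g_N\in K^*$;*

*(b) some cluster point is efficient.*

*Proof.* If $K$ is polyhedral, then $K^*$ is finitely generated, so (a) holds for any $G$.

Assume (a), and let $x^*$ be a cluster point. By Theorem 1 and Proposition 3, $x^*\in S^*$ and $h(x^*)\in K$. We claim that, for some $r>0$,
$$\langle g_i,h(x^*)\rangle\le2\langle g_i,P_K(h(x))\rangle\qquad\text{for }x\in B[x^*;r],\ i=1,\dots,N. \tag{13}$$
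If $\langle g_i,h(x^*)\rangle=0$, the $i$th inequality holds for every $x$. If $\langle g_i,h(x^*)\rangle>0$, it is strict at $x=x^*$ and persists in a neighborhood. There are finitely many indices, so the claim follows.

Taking nonnegative combinations in (13), we find that $\langle y^k,h(x^*)-2h^k\rangle\le0$ whenever $x^k\in B[x^*;r]$. For these $k$, (8) gives
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\delta_k.$$
By Lemma 3, $x^k\to x^*$.

Assume (b), and let $x^*$ be an efficient cluster point. Proposition 3 gives $f(\bar x)\preceq f(x^*)$, so $f(\bar x)=f(x^*)$ and $x^*\in\widehat T$. By Proposition 2 applied to $x^*$, the sequence $\{\|x^k-x^*\|\}$ converges, and its limit must be zero. □

The passage from $T$ to $\widehat T$ is a strict weakening of the hypothesis.

**Example.** Let $K=\mathbb R^2_+$ and $C=\mathbb R^2$, and let $G$ be the canonical basis. Take
$$f(s,z)=\big(\tfrac12s^2+|z|,\ 2|z|-s\big),\qquad x^0=(\tfrac12,0),\qquad\beta_k=\frac{\sqrt5}{2k+2}.$$
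At $x^k=(s_k,z_k)$, choose $U^k$ with rows $(s_k,\sigma_k)$ and $(-1,2\sigma_k)$, where $\sigma_k\in\{-1,1\}$ and $\sigma_kz_k=|z_k|$. As long as $0\le s_k\le\frac12$, we have $\alpha_k=1/(2k+2)$, and Lemma 2 holds with $y=(1,0)$ because $s_k^2+1\le2-s_k$. Thus
$$s_{k+1}=(1-\alpha_k)s_k,\qquad |z_{k+1}|=\big||z_k|-\alpha_k\big|.$$
It follows that $s_k\sqrt k$ has a positive limit and, by induction, that $|z_k|\le2\alpha_k$. Since $f_1(x^k)\to0$, only the origin could belong to $T$. But $f_2(x^k)<0$ for large $k$, so $T=\emptyset$. On the other hand, $\operatorname{dist}(f(x^k),K)\le s_k$, so $0\in\widehat T$.

## 5 Nonpolyhedral cones

In this section $K$ is not polyhedral, $G$ is arbitrary, and the problem is unconstrained.

Our example has a variable $w\in\mathbb R^m$, which is essentially the objective value, a planar variable $u$, and two auxiliary scalar variables. The iteration alternates between two phases. Near an exposed ray of $K$, descent steps move $u$ along one side of a spiral while barely changing $w$. Then steps that leave a kink and return to it carry $w$ to the next exposed ray.

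Fix a unit vector $y_0\in\operatorname{int}K^*$. The base $K_1:=\{w\in K:\langle y_0,w\rangle=1\}$ is compact and convex. It is not a polytope, so it has infinitely many extreme points. By Straszewicz's theorem [12, Theorem 18.6], every extreme point is a limit of exposed points. We can therefore choose distinct exposed points $q_j$ of $K_1$, $j\ge1$, with
$$q_j\to p\in K_1,\qquad q_j\ne p\ \text{ for all }j.$$

The symmetric matrix $Q:=pp^T+I-y_0y_0^T$ is positive definite, and $Qy_0=p$. Let $A:=Q^{1/2}$ and $W:=(A\ \ 0)\in\mathbb R^{m\times(m+2)}$. For $w\in\mathbb R^m$ and $u\in\mathbb R^2$, write $[w,u]:=(A^{-1}w,u)\in\mathbb R^{m+2}$. Then
$$W[w,u]=w,\qquad W^Ty=[Qy,0].$$
Let $y^*$ minimize $\langle Qy,y\rangle$ over $Y$, and put $e:=Qy^*$. The optimality condition says that $y^*\in Y(e)$. Hence $\omega(e)=\langle Qy^*,y^*\rangle>0$, and $e\in\operatorname{int}K$.

The first proposition will let us move $w$ in any direction close to $-p$.

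**Proposition 4.** *There are positive constants $\delta,\lambda_1,\lambda_2,M_0$ with the following property. For every $d\in B[p;2\delta]$ there exist $\lambda\in[\lambda_1,\lambda_2]$, $y\in Y$ and $V\in\mathbb R^m$ such that*
$$\|V\|\le M_0,\qquad\lambda Qy=d,\qquad\lambda\langle V,y\rangle=-1,\qquad y\in Y\big(Qy+\langle V,y\rangle V\big).$$

*Proof.* Since $Q^{-1}p=y_0$, we can choose $\delta$ so that the compact set $Z:=Q^{-1}B[p;2\delta]$ lies in $\operatorname{int}K^*$. There is then $c>0$ with $\langle\tilde y,b\rangle\ge c\|b\|$ for all $\tilde y\in Z$ and $b\in K$.

Let $\tilde y:=Q^{-1}d$, and minimize $\langle\tilde y,b\rangle$ subject to $\omega(b)\ge1$. A minimizer $b$ exists by coercivity. It satisfies $\omega(b)=1$ and $c\|b\|\le\langle\tilde y,e\rangle/\omega(e)$, so it is bounded uniformly in $d$. Slater's condition holds, and the multiplier rule gives $\tilde y=\lambda y$ with $\lambda\ge0$ and $y\in Y(b)$. As $Z$ and $Y$ are compact and avoid $0$, the multiplier lies in a fixed interval $[\lambda_1,\lambda_2]\subset(0,\infty)$.

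Put $a:=\langle Qy,y\rangle+\lambda^{-2}>0$ and $V:=\lambda(Qy-ab)$. Then $V$ is bounded uniformly in $d$. Since $\langle y,b\rangle=1$, we have $\langle V,y\rangle=-1/\lambda$ and $Qy+\langle V,y\rangle V=ab$. □

Passing to a subsequence, we assume that
$$\|q_j-p\|\le2^{-j-3}\delta. \tag{14}$$
Since $q_j$ is exposed, there is $\phi_j\in K^*$ such that $\langle\phi_j,\cdot\rangle$ vanishes at $q_j$ and is positive on the rest of $K_1$. In particular $\langle\phi_j,p\rangle>0$, and therefore
$$\mu_j:=\inf_{i\ne j}\langle\phi_j,q_i\rangle>0 .$$

Next we define the spiral. Let $u_0:=(1,0)$, and let $u_j$ be the projection of $u_{j-1}$ onto the line through $0$ with polar angle $\theta_j:=\sum_{i=1}^j1/i$. Then
$$1\ge\|u_j\|=\prod_{i=1}^j\cos(1/i)\ \longrightarrow\ R>0.$$
Since $\theta_j\to\infty$ and $\theta_j-\theta_{j-1}\to0$, the cluster points of $\{u_j\}$ form the circle of radius $R$. Write $u_{j-1}-u_j=l_j\nu_j$ with $l_j>0$ and $\|\nu_j\|=1$. Note that $\langle\nu_j,u_j\rangle=0$.

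For a parameter $\varepsilon_j\in(0,\mu_j]$, to be fixed later, put
$$N_j:=(-A\phi_j,\ \varepsilon_j\nu_j),\qquad H_j:=N_j^\perp=\{[w,u]:\langle\phi_j,w\rangle=\varepsilon_j\langle\nu_j,u\rangle\}.$$
Let $\bar y_j$ minimize $\|P_{H_j}W^Ty\|$ over $y\in Y$. Define $g_j,\zeta_j,w_j,\sigma_j$ by
$$g_j:=P_{H_j}W^T\bar y_j=W^T\bar y_j+\zeta_jN_j=[w_j,\sigma_j\nu_j],\qquad\sigma_j=\zeta_j\varepsilon_j .$$
For small $\varepsilon_j$, motion along $-g_j$ is slow and takes place almost entirely in the variable $u$.

**Proposition 5.** *We have $\bar y_j\in Y(w_j)$, $w_j\in K$, $\zeta_j>0$ and $\|\zeta_jN_j\|\le\Gamma\|W\|$. For fixed $j$,*
$$\sigma_j\to0\quad\text{and}\quad\|w_j\|/\sigma_j\to0\qquad\text{as }\varepsilon_j\downarrow0 .$$

*Proof.* We omit the index $j$. The gradient of $\frac12\|P_HW^Ty\|^2$ at $\bar y$ is $Wg=w$. Hence $\bar y\in Y(w)$ and $\omega(w)=\langle W^T\bar y,g\rangle=\|g\|^2$.

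If $g=0$, its planar component gives $\zeta=0$, and then $A\bar y=0$, which is impossible. Thus $w\in\operatorname{int}K$. Since $g\in H$, we get $\varepsilon\sigma=\langle\phi,w\rangle>0$, so $\zeta>0$. Orthogonality gives $\|\zeta N\|\le\|W^T\bar y\|\le\Gamma\|W\|$.

Let $\Omega:=\sup\{\omega(b):\langle\phi,b\rangle=1\}$. This number is positive and independent of $\varepsilon$. It is finite because $\phi$ is a positive multiple of an element of $Y$. We have
$$\|g\|^2=\omega(w)\le\Omega\varepsilon\sigma,\qquad\text{and hence}\qquad\sigma\le\|g\|\le\Omega\varepsilon. \tag{15}$$
This proves that $\sigma\to0$.

If $\langle\phi,b\rangle=1$, then $[\varepsilon b,\nu]\in H$, and so
$$\|g\|\,\|[\varepsilon b,\nu]\|\ge\langle g,[\varepsilon b,\nu]\rangle=\varepsilon\langle\bar y,b\rangle\ge\varepsilon\,\omega(b).$$
As $\|[\varepsilon b,\nu]\|\to1$ and $b$ is arbitrary, this and (15) yield $\|g\|/\varepsilon\to\Omega$. By (15) again,
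$$1\ge\frac{\sigma}{\|g\|}\ge\frac{\|g\|}{\Omega\varepsilon}\to1.$$
Since $\|g\|^2=\|A^{-1}w\|^2+\sigma^2$, we conclude that $\|w\|/\sigma\to0$. □

We now define the objective. Consider the closed convex cone
$$D:=\{[w,u]:\ w\in K,\ \ \langle\phi_j,w\rangle\ge\varepsilon_j\langle\nu_j,u\rangle\ \ \forall j\ge1\}.$$
It is invariant under addition of $[w,0]$ for any $w\in K$. Choose $L$ with
$$L\,\omega(e)\ge\max\{\Gamma\|W\|,\ \Gamma M_0,\ \|e\|/\delta\}, \tag{16}$$
and put $\rho:=1/(L\omega(e))$ and $M:=\Gamma(\|W\|+2L\|e\|)$. These constants do not depend on the $\varepsilon_j$. For $\xi\in\mathbb R^{m+2}$, $z,z'\in\mathbb R$ and a constant $L'>0$, define
$$F(\xi,z):=W\xi+L\big(\operatorname{dist}(\xi,D)+|z|\big)e,\qquad f(\xi,z,z'):=F(\xi,z)+L'|z'|\,e. \tag{17}$$

The map $f$ is $K$-convex, Lipschitz and positively homogeneous. Since $W(D)\subset K$, every $y\in Y$ satisfies $\langle y,W\xi\rangle\ge-\Gamma\|W\|\operatorname{dist}(\xi,D)$. By (16), $f(x)\succeq0=f(0)$ for all $x$. Thus the origin is an ideal minimizer.

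Call a nonzero vector $g\in\mathbb R^{m+3}$ *available* at $(\xi,z)$ if $g=U^Ty$ for some $U\in\partial F(\xi,z)$ and some $y\in Y(Ug)$. By Lemma 2, this means that Algorithm A, applied to $F$, can move in the direction $-g$.

**Proposition 6.** *Let $\xi\in D$.*

*(i) If $\xi\in H_j$, then $(g_j,0)$ is available at $(\xi,0)$.*

*(ii) If $d\in B[p;2\delta]$, then $\lambda^{-1}([d,0],-1)$ is available at $(\xi,0)$ for some $\lambda\in[\lambda_1,\lambda_2]$.*

*(iii) If $z>0$, then $([e,0],1/\rho)$ is available at $(\xi,z)$.*

*Proof.* At $\xi\in D$, the subdifferential of $L\operatorname{dist}(\cdot,D)$ consists of the outer normals to $D$ at $\xi$ of norm at most $L$. In particular, it contains $0$.

(i) The vector $N:=\zeta_jN_j/\langle\bar y_j,e\rangle$ is such a normal, by Proposition 5 and (16). Hence $U:=(W+eN^T\ \ \ 0)\in\partial F(\xi,0)$. We have $U^T\bar y_j=(g_j,0)$. Since $N\perp g_j$, we also have $U(g_j,0)=w_j$, and $\bar y_j\in Y(w_j)$.

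(ii) Take $\lambda,y,V$ from Proposition 4. By (16), $-Le\preceq V\preceq Le$, so $U:=(W\ \ V)\in\partial F(\xi,0)$. Then $U^Ty=\lambda^{-1}([d,0],-1)$ and $UU^Ty=Qy+\langle V,y\rangle V$, as required.

(iii) Take $U:=(W\ \ Le)\in\partial F(\xi,z)$. Then $U^Ty^*=([e,0],1/\rho)$. The vector $UU^Ty^*$ is a positive multiple of $e$, and $y^*\in Y(e)$. □

The coordinate $z'$ serves to adjust the normalization $\eta_k$, and with it the length of the step.

**Proposition 7.** *Given $\vartheta\in(0,1)$, there is $L'>0$, independent of the $\varepsilon_j$, with the following property. Suppose that $x^k=(\xi,z,0)$, that $g$ is available at $(\xi,z)$, and that*
$$\alpha\in I_k:=[\vartheta\beta_k/M,\ \beta_k/M].$$
*Then, for some $U^k\in\partial f(x^k)$, Algorithm A produces $x^{k+1}=x^k-\alpha(g,0)$.*

*Proof.* Since $G$ spans $\mathbb R^m$, the number $c_G:=\min_{\|b\|=1}\max_{y'\in G}|\langle y',b\rangle|$ is positive. Put $L':=M\Gamma/(\vartheta c_G\,\omega(e))$.

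Let $U$ and $y$ be as in the definition of availability. Choose a unit vector $b\perp y$, which is possible because a nonpolyhedral cone requires $m\geq2$. For $0\le t\le M/(\vartheta c_G)$ we have $-L'e\preceq tb\preceq L'e$. Hence $U_t:=(U\ \ tb)\in\partial f(x^k)$. Moreover,
$$U_t^Ty=(g,0),\qquad U_t(g,0)=Ug.$$
By Lemma 2, the step computed from $U_t$ is $-(\beta_k/\eta(t))(g,0)$, where $\eta(t):=\max_{y'\in G}\|U_t^Ty'\|$.

Each function $\langle y',F\rangle$ with $y'\in G$ is $M$-Lipschitz, so $\eta(0)\le M$. Also $\eta(t)\ge c_Gt$. By continuity, $\eta(t)$ takes every value in $[M,M/\vartheta]$, including $\beta_k/\alpha$. □

**Theorem 3.** *Let $K$ be nonpolyhedral, and let $G$ be any generating set as in Section 1. Let $\{\beta_k\}$ satisfy (2) and, for some $\Lambda\ge1$,*
$$\Lambda^{-1}\le\beta_{k+1}/\beta_k\le\Lambda\qquad\text{for all }k. \tag{18}$$
*Then there is a Lipschitz, positively homogeneous, $K$-convex map $f:\mathbb R^{m+4}\to\mathbb R^m$, with the origin as an ideal minimizer, that has the following property. For a suitable starting point and suitable subgradients, Algorithm A with $C=\mathbb R^{m+4}$ generates an infinite sequence whose cluster points form a circle of positive radius. In particular, $0\in T$ and the sequence does not converge.*

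Condition (18) holds for the usual choices $\beta_k=c(k+1)^{-a}$ with $c>0$ and $\frac12<a\le1$.

*Proof.* **Step 1: step lengths.** Put $\Theta:=1+\Lambda^2$, and choose $\kappa>0$ with
$$\Theta\kappa M\max\{1,\lambda_2,\rho\Lambda\}\le1.$$
Let $\vartheta:=\kappa M\min\{1,\lambda_1,\rho/\Lambda\}\in(0,1)$, and take $L'$ from Proposition 7. With $J_k:=[\kappa\beta_k,\Theta\kappa\beta_k]$, these choices and (18) give
$$s\in J_k,\ \ \lambda\in[\lambda_1,\lambda_2]\quad\Longrightarrow\quad s\in I_k,\quad\lambda s\in I_k,\quad\rho s\in I_{k+1}. \tag{19}$$

For $a\in\{1,2\}$, every $S\ge\kappa\beta_k$ has a finite decomposition
$$S=s_0+\dots+s_{N-1},\qquad s_i\in J_{k+ai}. \tag{20}$$
To see this, put $c_i:=\kappa\beta_{k+ai}$. By (2) and (18), $\sum_ic_i=\infty$ and $c_{i+1}\le\Lambda^2c_i$. Let $N\geq1$ be maximal with $\Sigma:=\sum_{i<N}c_i\le S$. Then $S<\Sigma+c_N\le\Theta\Sigma$, and we can take $s_i:=c_iS/\Sigma$.

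**Step 2: a polygonal path.** Choose integers $k_j\ge1$ such that $\kappa\beta_k\le2^{-j-1}$ for all $k\ge k_j$. By Proposition 5, we can fix each $\varepsilon_j\in(0,\mu_j]$ so small that $\tau_j:=l_j/\sigma_j$ satisfies
$$\tau_j\ge k_j\,\Theta\kappa\max_k\beta_k,\qquad\tau_j\|w_j\|\le2^{-j-3}\delta. \tag{21}$$
This completes the definition of $f$ in (17). Put
$$\xi_j:=[(1+2^{-j})q_j,\ u_j],\qquad \xi_j':=\xi_j+\tau_jg_j=[(1+2^{-j})q_j+\tau_jw_j,\ u_{j-1}].$$
Both points lie in $H_j$. Each has the form $[w,u]$ with $w\succeq q_j$ and $\|u\|\le1$. Thus, for $i\ne j$,
$$\langle\phi_i,w\rangle\ge\mu_i\ge\varepsilon_i\ge\varepsilon_i\langle\nu_i,u\rangle.$$
Hence $\xi_j,\xi_j'\in D\cap H_j$.

The points $\xi_j$ and $\xi'_{j+1}$ have the same planar component, so we can write $\xi_j-\xi'_{j+1}=2^{-j-1}[d_j,0]$. By (14) and (21),
$$\|d_j-p\|\le2^{j+1}\big(2\|q_j-p\|+2\|q_{j+1}-p\|+\tau_{j+1}\|w_{j+1}\|\big)\le\tfrac78\delta. \tag{22}$$

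**Step 3: the iterates.** Start at $x^0:=(\xi_1',0,0)$. We show that the algorithm can visit $\xi_1',\xi_1,\xi_2',\xi_2,\dots$ in this order, with both auxiliary coordinates equal to zero at each visit. Every step below is realized through Proposition 7 and (19).

Suppose first that $x^k=(\xi_j',0,0)$. By (21), we may decompose $S=\tau_j$ as in (20) with $a=1$. The segment from $\xi_j'$ to $\xi_j$ lies in $D\cap H_j$, so $(g_j,0)$ is available along it by Proposition 6(i). Taking $\alpha=s_0,\dots,s_{N-1}$ in turn, we arrive exactly at $(\xi_j,0,0)$. By (21), this takes at least $k_j$ steps.

Suppose next that $x^k=(\xi_j,0,0)$ has just been reached. Then $k\ge k_j$, so we may decompose $S=2^{-j-1}$ as in (20) with $a=2$. Put $d:=d_j-\rho e$. By (16) and (22), $d\in B[p;2\delta]$. For $s=s_0,\dots,s_{N-1}$ in turn, perform the pair of steps
$$(\xi,0,0)\ \longmapsto\ (\xi-s[d,0],\,s,\,0)\ \longmapsto\ (\xi-s[d_j,0],\,0,\,0).$$
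The first uses Proposition 6(ii) with $\alpha=\lambda s$. The second uses Proposition 6(iii) with $\alpha=\rho s$.

These applications require the first components to lie in $D$. The points $\xi$ and $\xi-s[d_j,0]$ belong to the segment from $\xi_j$ to $\xi'_{j+1}$, which lies in $D$ by convexity. The intermediate point satisfies
$$\xi-s[d,0]=(\xi-s[d_j,0])+s\rho[e,0]\in D.$$
After the last pair of steps we arrive exactly at $(\xi'_{j+1},0,0)$. All steps are nonzero, so the algorithm never stops.

**Step 4: the cluster points.** Each iterate either lies on the polygonal path of Step 2, with $z=z'=0$, or is one step away from it. The step lengths tend to zero by (5). Along the path, $w\to p$ and $\|u\|\to R$. Finally, every $(\xi_j,0,0)$ is an iterate. The set of cluster points is therefore
$$\{([p,u],0,0):\ \|u\|=R\}.\qquad\square$$

Theorems 2 and 3 combine into a characterization.

**Corollary 1.** *Fix $K$ and $G$ as in Section 1, and stepsizes satisfying (2) and (18). Consider all infinite runs of Algorithm A, over all dimensions $n$, problems (1), starting points and choices of subgradients. The following statements are equivalent.*

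*(a) $K$ is polyhedral.*

*(b) Every run with $\widehat T\ne\emptyset$ converges to a weakly efficient point.*

*(c) Every run with $T\ne\emptyset$ converges.*

*(d) Every run on an unconstrained problem with an ideal minimizer converges.*

*Proof.* Theorem 2 shows that (a) implies (b). Since $T\subset\widehat T$, (b) implies (c). Ideal minimizers belong to $T$, so (c) implies (d). By Theorem 3, (d) implies (a). □

For a nonpolyhedral cone, convergence under $\widehat T\neq\emptyset$ can be restored by taking the maximum in (3) over a fixed nonempty finite subset of $G$. The iterates still satisfy (4), and Theorem 2(a) applies.

Like the hypothesis of [2], the condition $\widehat T\ne\emptyset$ refers to the generated sequence: we have weakened that hypothesis but have not removed it. The construction in Theorem 3 uses (18) and the freedom to choose any subgradient. We leave open whether (18) can be dropped, and whether divergence also occurs for differentiable objectives.
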